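# Transversality and the second-order subdifferential chain rule beyond Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inclusion-type chain rule for the normal and mixed second-order subdifferentials of a composition $\psi\circ h$ in Banach spaces, where $h$ is smooth and its derivative $A$ need not be surjective. The spaces need not be Asplund: it suffices that the range of $A$ and a continuous linear image of an Asplund space together span the target space. For lower semicontinuous convex $\psi$, one transversality condition on the graph of $\partial\psi$ yields both the chain rule and uniqueness of the multiplier. This condition is also necessary if the rule is to hold for all inner mappings with the same value and the same range of the derivative. The same is true for lower semicontinuous, lower regular functions that are continuous on their domains, provided that $A$ has finite corank and the first-order qualification condition holds.

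**Keywords:** variational analysis, second-order subdifferentials, chain rules, transversality, uniqueness of multipliers, Banach and Asplund spaces.

## 1. Introduction

The second-order subdifferential of Mordukhovich (1992), defined as the coderivative of the subgradient mapping, is a standard tool in the stability theory of optimization. Its use in constrained and composite problems rests on a chain rule. Let $\varphi=\psi\circ h$, where $h:X\to Z$ is smooth and $\psi:Z\to\overline{\mathbb R}:=(-\infty,\infty]$. Put $\bar z:=h(\bar x)$ and $A:=\nabla h(\bar x)$, and let $\bar v\in\partial\psi(\bar z)$ be a *multiplier* for $\bar y$, that is, $\bar y=A^*\bar v$. The rule in question is
$$
\partial^2\varphi(\bar x,\bar y)(u)\subset\nabla^2\langle\bar v,h\rangle(\bar x)^*u+A^*\partial^2\psi(\bar z,\bar v)(A^{**}u),\qquad u\in X^{**},\tag{1.1}
$$
where $\partial^2$ is either the normal construction $\partial^2_N$ or the mixed one $\partial^2_M$.

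For surjective $A$, rules of this type hold in all Banach spaces; see Theorem 4.1 in Mordukhovich (2002) and its refinement, Theorem 1.127 in Mordukhovich (2006). The nonsurjective case is the subject of Theorem 4.2 in Mordukhovich (2002), which reappears as Theorem 3.74 in Mordukhovich (2006). That theorem treats lower regular functions with locally closed subgradient graphs, under a first-order qualification condition and the second-order condition
$$
\partial^2_M\psi(\bar z,\bar v)(0)\cap\ker A^*=\{0\}.\tag{1.2}
$$
It also assumes that $X$, $Z$, and $Z^*$ are Asplund, that $h^{-1}$ is partially sequentially normally compact (PSNC), that $\psi$ is sequentially normally epi-compact, and that the multiplier mapping is inner semicontinuous or inner semicompact. Its right-hand side always contains the larger set $\partial^2_N\psi$.

Partial second-order subdifferentials were later studied by Mordukhovich, Nam and Nhi (2014). In finite dimensions, Mordukhovich and Rockafellar (2012) treated strongly amenable compositions and obtained equalities for some fully amenable ones. Also in finite dimensions, and for convex $\psi$, Theorem 3.1 in Gfrerer and Outrata (2026) identifies (1.2) with a metric regularity property and with local single-valued Lipschitzian behavior of multipliers; see also Benko and Rockafellar (2024). In general Banach spaces there is a first-order calculus for Ioffe's approximate subdifferential (see Jourani and Thibault, 1996), but it does not give estimates in terms of the sequential constructions in (1.1).

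We improve Theorem 4.2 of Mordukhovich (2002) in three directions.

1. Theorem 4.1 below contains that theorem and has $\partial^2_M$ on both sides in the mixed case. Its only requirement on the spaces is that $Z=AX+BT$ for some Asplund space $T$ and bounded operator $B$. This holds in arbitrary Banach spaces when $A$ has finite corank, and finite corank follows from the earlier hypotheses. The normal compactness and qualification assumptions are replaced by weaker transversality conditions.

2. For convex $\psi$, transversality of $\partial\psi$ at one multiplier implies all the other qualification and compactness requirements, as well as uniqueness of the multiplier. For lower regular $\psi$ that is continuous on its domain, the same holds under finite corank and the first-order qualification condition at $\bar x$. No prox-regularity is needed. To our knowledge, this second case is new even in finite dimensions.

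3. In both cases transversality is necessary and sufficient for (1.1) to hold for all inner mappings with the given value and the given range of the derivative (Theorem 4.5).

The necessity statement concerns a class of inner mappings. For a single $h$, weaker conditions of calmness type may suffice; see Henrion, Outrata and Surowiec (2009). We do not claim equality in (1.1).

Section 2 collects the definitions and compares transversality with (1.2). Section 3 proves a coderivative chain rule. Section 4 contains the second-order results and three examples on the role of the assumptions. All normed spaces are real Banach spaces, products carry the sum norm, and convergence is in norm unless stated otherwise.

## 2. Basic definitions and transversality

We use the constructions of Mordukhovich (2002, 2006). For $q\in\Omega$ and $\varepsilon\ge0$, put
$$
\widehat N_\varepsilon(q;\Omega):=\Big\{\xi\ \Big|\ \limsup_{q'\to q,\ q'\in\Omega}\frac{\langle\xi,q'-q\rangle}{\|q'-q\|}\le\varepsilon\Big\}.
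$$
For $F:Z\rightrightarrows W$, the relation $z^*\in\widehat D^*_\varepsilon F(z,w)(w^*)$ means that $(z^*,-w^*)\in\widehat N_\varepsilon((z,w);\operatorname{gph}F)$. Consider sequences satisfying
$$
\varepsilon_k\to0,\qquad(z_k,w_k)\to(\bar z,\bar w),\qquad z_k^*\in\widehat D^*_{\varepsilon_k}F(z_k,w_k)(w_k^*).\tag{2.1}
$$
The *normal coderivative* $D_N^*F(\bar z,\bar w)(w^*)$ consists of the weak\* limits of such $z_k^*$ when $w_k^*\to w^*$ weak\*. The *mixed coderivative* $D_M^*$ requires $w_k^*\to w^*$ in norm. The mapping $F$ is *PSNC* at $(\bar z,\bar w)$ if (2.1), $\|w_k^*\|\to0$, and $z_k^*\to0$ weak\* imply $\|z_k^*\|\to0$.

With $E_\psi(z):=\{\mu\in\mathbb R\mid\mu\ge\psi(z)\}$, the basic and singular subdifferentials at $z\in\operatorname{dom}\psi$ are
$$
\partial\psi(z):=D^*E_\psi(z,\psi(z))(1),\qquad\partial^\infty\psi(z):=D^*E_\psi(z,\psi(z))(0).
$$
The second-order subdifferentials are $\partial^2_N\psi:=D_N^*\partial\psi$ and $\partial^2_M\psi:=D_M^*\partial\psi$.

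The Fréchet subdifferential satisfies $\widehat\partial\psi(z)\subset\widehat D_0^*E_\psi(z,\psi(z))(1)\subset\partial\psi(z)$. The function $\psi$ is *lower regular* at $z$ if $\widehat\partial\psi(z)=\partial\psi(z)$. It is lower regular *around* $\bar z$ if this holds at all nearby points of its domain. Convex functions are lower regular. For a convex set $\Omega$, every $\xi\in\widehat N_\varepsilon(q;\Omega)$ satisfies $\langle\xi,q'-q\rangle\le\varepsilon\|q'-q\|$ for all $q'\in\Omega$.

Let $\psi$ be lower semicontinuous (l.s.c.) around $\bar z\in\operatorname{dom}\psi$. Then $\operatorname{gph}\partial\psi$ is closed over a neighborhood of $\bar z$ if $\psi$ is convex. The same is true if $\psi$ is lower regular and continuous relative to its domain around $\bar z$. Indeed, $\psi$ is then bounded on its domain near $\bar z$, so the domain is locally closed, and limits of Fréchet subgradients are basic subgradients by definition.

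We use Ekeland's (1974) principle in the following form. If $J$ is l.s.c. and bounded below on a complete metric space, $J(q_0)<\infty$, and $\lambda>0$, then some $q$ with $J(q)+\lambda d(q,q_0)\le J(q_0)$ minimizes $J+\lambda d(\cdot,q)$.

We also need two properties of an Asplund space $T$. First, bounded sequences in $T^*$ have weak\* convergent subsequences. Second, the *fuzzy sum rule* of Fabian (1989) holds; see Theorem 2.33 in Mordukhovich (2006). It says that if $m$ is l.s.c., $\phi$ is Lipschitz, and $m+\phi$ has a finite local minimum at $t_0$, then for every $\eta>0$ there are $t_1,t_2$ within $\eta$ of $t_0$ and $t_1^*\in\widehat\partial m(t_1)$, $t_2^*\in\widehat\partial\phi(t_2)$ such that $|m(t_1)-m(t_0)|\le\eta$ and $\|t_1^*+t_2^*\|\le\eta$.

**DEFINITION 2.1** *A bounded linear operator $A:X\to Z$ has **finite corank** if $\dim Z/AX<\infty$. It has **Asplund defect** if there are an Asplund space $T$ and a bounded linear operator $B:T\to Z$ such that*
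$$
Z=AX+BT.\tag{2.2}
$$

Operators of finite corank have Asplund defect, with $\dim T<\infty$. So does every operator into an Asplund space, with $T=Z$. Since surjectivity is an open condition, (2.2) persists under small perturbations of $A$. By the open mapping theorem, (2.2) gives $c>0$ with
$$
\|z^*\|\le c\,(\|A^*z^*\|+\|B^*z^*\|),\qquad z^*\in Z^*.\tag{2.3}
$$

**LEMMA 2.2** *Let $\{z_k^*\}\subset Z^*$ be bounded.*

(i) *If $A$ has Asplund defect and $A^*z_k^*$ converges weak\*, then $\{z_k^*\}$ has a weak\* convergent subsequence.*

(ii) *If $A$ has finite corank and $A^*z_k^*$ converges in norm, then $\{z_k^*\}$ has a norm convergent subsequence.*

*Proof.* Choose a subsequence along which $B^*z_k^*$ converges weak\*. By (2.2), $z_k^*$ then converges pointwise on $Z$, which proves (i). For (ii), take $\dim T<\infty$ and apply (2.3) to the differences $z_k^*-z_j^*$. ∎

The next condition is a neighborhood coderivative estimate of the kind used in the theory of metric regularity; see Ioffe (2017).

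**DEFINITION 2.3** *A mapping $F:Z\rightrightarrows W$ is **transversal** to $A$ at $(\bar z,\bar w)\in\operatorname{gph}F$ if there is $\kappa>0$ such that*
$$
\|z^*\|\le\kappa\,(\|A^*z^*\|+\|w^*\|+\varepsilon)\tag{2.4}
$$
*for all $(z,w)\in\operatorname{gph}F$ near $(\bar z,\bar w)$, all $\varepsilon\ge0$ and $w^*\in W^*$, and all $z^*\in\widehat D^*_\varepsilon F(z,w)(w^*)$.*

Every mapping is transversal to a surjective operator. Estimate (2.4) is stable: it holds with $A'$ and $2\kappa$ whenever $\|A'-A\|\le1/(2\kappa)$. Moreover, transversality depends on $A$ only through its range. Indeed, if $\tilde A\tilde X=AX$, then the closed graph theorem shows that $\|\tilde A^*\cdot\|$ and $\|A^*\cdot\|$ are equivalent seminorms.

By scaling, transversality fails exactly when there are sequences (2.1) with
$$
\|z_k^*\|=1,\qquad\|A^*z_k^*\|\to0,\qquad\|w_k^*\|\to0.\tag{2.5}
$$

**PROPOSITION 2.4** (i) *Suppose that $A$ has finite corank, or that $Z$ is Asplund and $F$ is PSNC at $(\bar z,\bar w)$. Then the condition*
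$$
D_M^*F(\bar z,\bar w)(0)\cap\ker A^*=\{0\}
$$
*implies that $F$ is transversal to $A$ at $(\bar z,\bar w)$. The converse holds if $\dim Z<\infty$.*

(ii) *Let $h$ be $C^1$ around $\bar x$. If $Z$ is Asplund and $h^{-1}$ is PSNC at $(\bar z,\bar x)$, then $A=\nabla h(\bar x)$ has finite corank.*

*Proof.* (i) Suppose that (2.1) and (2.5) hold. A subsequence of $z_k^*$ converges in norm in the first case, by Lemma 2.2(ii), and weak\* in the second. Its limit lies in $D_M^*F(\bar z,\bar w)(0)\cap\ker A^*$ and so is zero. In either case $\|z_k^*\|\to0$ along the subsequence, a contradiction. If $\dim Z<\infty$, the converse follows by passing to the limit in (2.4).

(ii) Let $z_k^*$ be bounded with $\|A^*z_k^*\|\to0$. A subsequence converges weak\* to some $z^*\in\ker A^*$. Since
$$
z_k^*-z^*\in\widehat D_0^*h^{-1}(\bar z,\bar x)(A^*z_k^*),
$$
the PSNC property makes this subsequence converge in norm. Consequently $\ker A^*$ is finite-dimensional and $A^*$ is bounded below on a closed complement of it. By the closed range theorem, $AX$ is the preannihilator of $\ker A^*$, which has finite codimension. ∎

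## 3. Coderivative chain rules

We follow the familiar route from a dual estimate to metric regularity and then to exact penalization. The point is that the fuzzy sum rule is needed only in the space $T$ of (2.2). The first lemma is essentially known (see Section 1.1.2 in Mordukhovich, 2006), and we include its short proof.

**LEMMA 3.1** *Let $g$ be a mapping between Banach spaces that is $C^1$ around $\bar q$, with $\nabla g(\bar q)$ surjective. There is $c_0>0$ with the following property. For all $q$ near $\bar q$, all sets $\Omega\ni g(q)$, all $\varepsilon\ge0$, and all $\xi\in\widehat N_\varepsilon(q;g^{-1}(\Omega))$, there is $\zeta\in\widehat N_{c_0\varepsilon}(g(q);\Omega)$ with $\|\xi-\nabla g(q)^*\zeta\|\le\varepsilon$.*

*Proof.* By the Lyusternik–Graves theorem there is $\mu>0$ such that, for $q$ near $\bar q$ and $\omega$ near $g(\bar q)$, some $q'\in g^{-1}(\omega)$ satisfies $\|q'-q\|\le\mu\|\omega-g(q)\|$.

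Hence for $a\in\ker\nabla g(q)$ the level set $g^{-1}(g(q))$ contains points $q+\sigma a+o(\sigma)$ as $\sigma\downarrow0$. Thus $\xi$ has norm at most $\varepsilon$ on $\ker\nabla g(q)$. The Hahn–Banach theorem and the surjectivity of $\nabla g(q)$ give $\xi=\xi'+\nabla g(q)^*\zeta$ with $\|\xi'\|\le\varepsilon$. For $\omega\to g(q)$ in $\Omega$ and $q'$ as above,
$$
\langle\zeta,\omega-g(q)\rangle=\langle\xi-\xi',q'-q\rangle+o(\|q'-q\|)\le(2\mu\varepsilon+o(1))\|\omega-g(q)\|.
$$
So we may take $c_0=2\mu$. ∎

**LEMMA 3.2** *Let $Y$ be a Banach space, let $T$ be Asplund, and let $\Theta\subset Y\times T$ be closed around $q_0=(e_0,t_0)\in\Theta$. Let $\phi:T\to\mathbb R$ be convex and Lipschitz, $\xi\in Y^*$, and $\varepsilon>0$. Suppose that $q_0$ is a local minimizer on $\Theta$ of*
$$
q=(e,t)\mapsto\phi(t)-\langle\xi,e\rangle+\varepsilon\|q-q_0\|.
$$
*Then for every $r>0$ there are $q\in\Theta$, $t_2\in T$, and $t^*\in\partial\phi(t_2)$ such that $\|q-q_0\|<r$, $\|t_2-t_0\|<r$, and $(\xi,-t^*)\in\widehat N_{5\varepsilon}(q;\Theta)$.*

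*Proof.* Decrease $r$ so that $\Theta_r:=\{q\in\Theta\mid\|q-q_0\|\le r\}$ is closed and $q_0$ is a minimizer on it. The function $j(q):=2\varepsilon\|q-q_0\|-\langle\xi,e-e_0\rangle$ satisfies
$$
j(q)+\phi(t)-\phi(t_0)\ge\varepsilon\|q-q_0\|,\qquad q\in\Theta_r.\tag{3.1}
$$
Let $m$ be the l.s.c. hull of $t\mapsto\inf\{j(e,t)\mid(e,t)\in\Theta_r\}$. By (3.1), $m\ge\phi(t_0)-\phi$ and $m(t_0)=0$. Hence $t_0$ minimizes $m+\phi$.

The fuzzy sum rule in $T$ gives $t_1,t_2$ and $t_1^*\in\widehat\partial m(t_1)$, $t^*\in\partial\phi(t_2)$ with
$$
\|t_2-t_0\|<r,\qquad\|t_1^*+t^*\|\le\varepsilon,\qquad m(t_1)+\phi(t_1)-\phi(t_0)<\varepsilon r.
$$
Therefore, for some $\rho>0$,
$$
J(q):=j(q)+\langle t^*,t-t_1\rangle+2\varepsilon\|t-t_1\|\ge m(t_1)
$$
on the closed set $K:=\{q\in\Theta_r\mid\|t-t_1\|\le\rho\}$.

By the definition of $m$, there are $q^i=(e^i,t^i)\in\Theta_r$ with $t^i\to t_1$ and $j(q^i)\to m(t_1)$. They form a minimizing sequence for $J$ on $K$, and $\limsup\|q^i-q_0\|<r$ by (3.1). Apply Ekeland's principle at $q^i$ with $i$ large. We obtain a minimizer $q=(e,t)$ of $J+\varepsilon\|\cdot-q\|$ on $K$ with $\|q-q_0\|<r$ and $\|t-t_1\|<\rho$. Near $q$ the sets $K$ and $\Theta$ coincide. Since $J$ is the linear functional $(-\xi,t^*)$ plus a $4\varepsilon$-Lipschitz function, the assertion follows. ∎

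**THEOREM 3.3** *Let $X$, $Z$, $W$ be Banach spaces, let $h$ be $C^1$ around $\bar x$, and let $A$ have Asplund defect, with $T$ and $B$ as in (2.2). Let $F:Z\rightrightarrows W$ have closed graph around $(\bar z,\bar w)$ and be transversal to $A$ there. Write $e=(x,w)$ and $\bar e=(\bar x,\bar w)$, and put*
$$
\Theta:=\{(e,t)\mid w\in F(h(x)+Bt)\}.
$$

(i) *There is $\ell>0$ such that, for all $(e,t)\in\Theta$ near $(\bar e,0)$ and all $t'$ near $0$, some $e'$ satisfies $(e',t')\in\Theta$ and $\|e'-e\|\le\ell\|t'-t\|$.*

(ii) *For both $D^*=D_N^*$ and $D^*=D_M^*$,*
$$
D^*(F\circ h)(\bar x,\bar w)(w^*)\subset A^*D^*F(\bar z,\bar w)(w^*),\qquad w^*\in W^*.
$$

*Proof.* Apply Lemma 3.1 to $g(x,w,t):=(h(x)+Bt,w)$. For $(x,w,t)\in\Theta$ near $(\bar e,0)$ and $(x^*,-w^*,t^*)\in\widehat N_\varepsilon((x,w,t);\Theta)$, it gives $z^*$ and $\tilde w^*$ such that
$$
\begin{gathered}
z^*\in\widehat D^*_{c_0\varepsilon}F(h(x)+Bt,w)(\tilde w^*),\\
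\max\{\|x^*-\nabla h(x)^*z^*\|,\ \|w^*-\tilde w^*\|,\ \|t^*-B^*z^*\|\}\le\varepsilon.
\end{gathered}\tag{3.2}
$$
Using (2.4) with $\nabla h(x)$ in place of $A$, we find a constant $\kappa_1>0$ with
$$
\|z^*\|+\|t^*\|\le\kappa_1(\|x^*\|+\|w^*\|+\varepsilon).\tag{3.3}
$$
Fix a closed ball of radius $\rho$ about $(\bar e,0)$ in which these relations hold and in which $\Theta$ is closed.

To prove (i), put $\lambda:=1/(10\kappa_1)$. Take $(e,t)\in\Theta$ and $t'$ with
$$
\|(e,t)-(\bar e,0)\|+\|t-t'\|/\lambda<\rho.
$$
Apply Ekeland's principle to $(e'',t'')\mapsto\|t''-t'\|$ on the part of $\Theta$ in the ball. It gives a point $(e_1,t_1)$ within $\|t-t'\|/\lambda$ of $(e,t)$, hence in the open ball, that locally minimizes
$$
\|t''-t'\|+\lambda\|(e'',t'')-(e_1,t_1)\|
$$
on $\Theta$. Suppose that $t_1\ne t'$. Lemma 3.2 with $\xi=0$ and $\phi=\|\cdot-t'\|$ then produces a $5\lambda$-normal $(0,-t^*)$ to $\Theta$ at a point of the ball, with $\|t^*\|=1$. By (3.3), $1\le5\kappa_1\lambda=1/2$, which is impossible. Thus $t_1=t'$, and (i) holds with $\ell=1/\lambda$.

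To prove (ii), take $x^*\in D^*(F\circ h)(\bar e)(w^*)$ and defining sequences
$$
\xi_k=(x_k^*,-w_k^*)\in\widehat N_{\varepsilon_k}(e_k;\operatorname{gph}(F\circ h)),\qquad\varepsilon_k>0.
$$
The sequence $\xi_k$ is bounded because it converges weak\*. Fix a large $k$. For $(e,t)\in\Theta$ close enough to $(e_k,0)$, part (i) gives $e'\in\operatorname{gph}(F\circ h)$ with $\|e'-e\|\le\ell\|t\|$ and $\langle\xi_k,e'-e_k\rangle\le2\varepsilon_k\|e'-e_k\|$. Hence
$$
\langle\xi_k,e-e_k\rangle\le2\varepsilon_k\|e-e_k\|+\ell(\|\xi_k\|+2\varepsilon_k)\|t\|.
$$
Apply Lemma 3.2, taking the last term as $\phi$. It gives a $10\varepsilon_k$-normal $(\xi_k,t_k^*)$ to $\Theta$ at a point within $1/k$ of $(e_k,0)$.

Let $z_k^*$ and $\tilde w_k^*$ correspond to this normal by (3.2). The sequence $z_k^*$ is bounded by (3.3). Therefore $\|x_k^*-A^*z_k^*\|\to0$ and $\|w_k^*-\tilde w_k^*\|\to0$. By Lemma 2.2(i), a subsequence of $z_k^*$ converges weak\* to some $z^*$ with $A^*z^*=x^*$. Since $\tilde w_k^*\to w^*$ in the same sense as $w_k^*\to w^*$, we have $z^*\in D^*F(\bar z,\bar w)(w^*)$. ∎

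**COROLLARY 3.4** *Let $h$ be $C^1$ around $x\in\operatorname{dom}\varphi$, and let $\nabla h(x)$ have Asplund defect. Let $\psi$ be l.s.c. around $h(x)$ and lower regular at $h(x)$. If $E_\psi$ is transversal to $\nabla h(x)$ at $(h(x),\varphi(x))$, then $\partial\varphi(x)=\nabla h(x)^*\partial\psi(h(x))$.*

*Proof.* Theorem 3.3(ii) for $F=E_\psi$ gives the inclusion "$\subset$". The opposite one follows from lower regularity and the elementary inclusion $\nabla h(x)^*\widehat\partial\psi(h(x))\subset\widehat\partial\varphi(x)$. ∎

## 4. Second-order chain rules

We call $h$ *admissible* at $\bar x$ if it is $C^1$ around $\bar x$ and $\nabla h$ is strictly differentiable at $\bar x$. Throughout this section $X$ and $Z$ are Banach spaces, $h$ is admissible at $\bar x$, and $\psi$ is finite at $\bar z$ and l.s.c. around it. The multiplier mapping is
$$
S(x,y):=\{v\in\partial\psi(h(x))\mid\nabla h(x)^*v=y\}.
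$$

**THEOREM 4.1** *Let $A$ have Asplund defect, let $\psi$ be lower regular around $\bar z$, and let $\bar y\in\partial\varphi(\bar x)$ and $V\subset S(\bar x,\bar y)$. Assume the following.*

(Q1) *$E_\psi$ is transversal to $\nabla h(x)$ at $(h(x),\varphi(x))$ for every $x\in\operatorname{dom}\varphi$ near $\bar x$.*

(Q2) *For each $v\in V$, the mapping $\partial\psi$ has closed graph around $(\bar z,v)$ and is transversal to $A$ there.*

(S) *If $(x_k,y_k)\to(\bar x,\bar y)$ and $S(x_k,y_k)\ne\emptyset$, then along a subsequence some $v_k\in S(x_k,y_k)$ converge to a point of $V$.*

*Then, for both $\partial^2=\partial^2_N$ and $\partial^2=\partial^2_M$ and for all $u\in X^{**}$,*
$$
\partial^2\varphi(\bar x,\bar y)(u)\subset\bigcup_{v\in V}\big[\nabla^2\langle v,h\rangle(\bar x)^*u+A^*\partial^2\psi(\bar z,v)(A^{**}u)\big].
$$

*Proof.* Put $\Phi(x,v):=(x,\nabla h(x)^*v)$. By Corollary 3.4, $\Phi$ maps $\operatorname{gph}(\partial\psi\circ h)$ onto $\operatorname{gph}\partial\varphi$ over a neighborhood of $\bar x$. Take $p\in\partial^2\varphi(\bar x,\bar y)(u)$ and defining sequences
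$$
\zeta_k=(p_k,-u_k)\in\widehat N_{\varepsilon_k}((x_k,y_k);\operatorname{gph}\partial\varphi).
$$
By (S), we may assume that $(x_k,y_k)=\Phi(e_k)$, where $e_k=(x_k,v_k)\in\operatorname{gph}(\partial\psi\circ h)$ and $v_k\to v\in V$.

The mapping $\Phi$ is strictly differentiable at $(\bar x,v)$, with derivative
$$
L(a,b)=(a,Ma+A^*b),\qquad M:=\nabla^2\langle v,h\rangle(\bar x).
$$
Thus $\Phi-L$ is $\rho_k$-Lipschitz near $e_k$ for some $\rho_k\to0$. It follows that
$$
L^*\zeta_k=(p_k-M^*u_k,\,-A^{**}u_k)\in\widehat N_{\delta_k}(e_k;\operatorname{gph}(\partial\psi\circ h)),
$$
where $\delta_k:=\varepsilon_k(\|L\|+\rho_k)+\rho_k\|\zeta_k\|\to0$. The operators $M^*$ and $A^{**}$ are both norm continuous and weak\* continuous. Hence
$$
p-M^*u\in D^*(\partial\psi\circ h)(\bar x,v)(A^{**}u)
$$
for the coderivative that corresponds to $\partial^2$. Now apply Theorem 3.3(ii) to $F=\partial\psi$. ∎

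Theorem 4.1 contains Theorem 4.2 of Mordukhovich (2002). Under the hypotheses of the latter, $A$ has finite corank by Proposition 2.4(ii), and so does $\nabla h(x)$ for $x$ near $\bar x$. Its two qualification conditions give (Q1) and the transversality in (Q2) by Proposition 2.4(i). Inner semicontinuity of $S$ gives (S) with $V=\{\bar v\}$, and inner semicompactness gives (S) with $V=S(\bar x,\bar y)$.

We next show how transversality of $\partial\psi$ controls the multipliers. The convex case uses monotonicity, in the spirit of Kenderov (1975). Its finite-dimensional counterpart is Theorem 3.1 in Gfrerer and Outrata (2026).

**PROPOSITION 4.2** *Let $\psi$ be convex, let $A$ have Asplund defect, and let $\partial\psi$ be transversal to $A$ at $(\bar z,\bar v)$. Put $\bar y:=A^*\bar v$. Then* (Q1) *holds, and there is $C>0$ such that*
$$
\|v-\bar v\|\le C(\|x-\bar x\|+\|y-\bar y\|)\tag{4.1}
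$$
*for all $x$ near $\bar x$, all $y\in X^*$, and all $v\in S(x,y)$.*

*Proof.* The letter $C$ denotes various constants. Apply Theorem 3.3(i) to $F=\partial\psi$ and the affine mapping $x\mapsto\bar z+Ax$ at $0$. There is $\sigma_0>0$ such that for $\|t\|\le\sigma_0$ we can choose
$$
z_t=\bar z+Ax_t+Bt,\qquad v_t\in\partial\psi(z_t),\qquad\|x_t\|+\|v_t-\bar v\|\le\ell\|t\|.
$$
Let $0<\sigma\le\sigma_0$ and $\|z-\bar z\|\le\sigma/(2c)$, with $c$ from (2.3). For every $z^*\in Z^*$,
$$
\sup_{\|t\|\le\sigma}\langle z^*,z_t-z\rangle\ge\sigma\Big(\|B^*z^*\|-\ell\|A^*z^*\|-\frac{\|z^*\|}{2c}\Big).
$$
Together with (2.3), this gives
$$
\|z^*\|\le2c(1+\ell)\|A^*z^*\|+\frac{2c}{\sigma}\sup_{\|t\|\le\sigma}\langle z^*,z_t-z\rangle.\tag{4.2}
$$

If $v\in\partial\psi(z)$ and $\|t\|\le\sigma$, monotonicity yields
$$
\langle v-\bar v,z_t-z\rangle\le\langle v_t-\bar v,z_t-z\rangle\le C\sigma^2.
$$
Use (4.2) with $z^*=v-\bar v$ and let $\sigma\downarrow2c\|z-\bar z\|$. For $z$ near $\bar z$ we obtain
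$$
\|v-\bar v\|\le C(\|z-\bar z\|+\|A^*(v-\bar v)\|).
$$
If $z=h(x)$ and $v\in S(x,y)$, then
$$
\|A^*(v-\bar v)\|\le\|y-\bar y\|+C\|x-\bar x\|(\|\bar v\|+\|v-\bar v\|).
$$
These two estimates give (4.1) for $x$ near $\bar x$.

It remains to prove (Q1). Since $\psi(z_t)\le\psi(\bar z)+\langle v_t,z_t-\bar z\rangle$, there is $\mu_0$ with $(z_t,\mu_0)\in\operatorname{epi}\psi$ whenever $\|t\|\le\sigma_0$. Let $(z^*,-\nu)\in\widehat N_\varepsilon((z,\mu);\operatorname{epi}\psi)$, where $\|z-\bar z\|\le\sigma_0/(2c)$. Convexity of the epigraph gives $\langle z^*,z_t-z\rangle\le C(1+|\mu|)(|\nu|+\varepsilon)$. By (4.2) with $\sigma=\sigma_0$,
$$
\|z^*\|\le2c(1+\ell)\|A^*z^*\|+C(1+|\mu|)(|\nu|+\varepsilon).
$$
The first coefficient does not depend on $\mu$. After doubling the constants, we may therefore replace $A$ by $\nabla h(x)$ for all $x$ near $\bar x$. Taking $(z,\mu)$ near $(h(x),\varphi(x))$ gives (Q1). ∎

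Lower regular functions have no monotonicity to exploit. We use instead a Baire category argument modeled on the classical monotonicity theorems for real functions; see Saks (1937). It does not require any curves in the underlying metric space.

**LEMMA 4.3** *Let $(Q,d)$ be a complete metric space, let $O\subset Q$ be open, let $s,f:Q\to\mathbb R$ be continuous, and let $\kappa,\eta>0$. Write $q'\succ q$ if $0<d(q',q)\le\kappa(s(q')-s(q))$. Suppose that every $q\in O$ has these two properties:*

(a) *there are points $q'\succ q$ arbitrarily close to $q$;*

(b) *$f(q')\ge f(q)-\eta\,d(q',q)$ for all $q'$ in some neighborhood of $q$.*

*Then*
$$
\Delta f(q):=\liminf_{q'\to q,\ q'\succ q}\frac{f(q')-f(q)}{s(q')-s(q)}\le\kappa\eta\qquad\text{for all }q\in O.
$$

*Proof.* The relation $\succ$ is transitive. Put $\alpha:=\kappa\eta$ and suppose that $R:=\{q\in O\mid\Delta f(q)>\alpha\}$ is nonempty. The Baire space $P:=O\cap\operatorname{cl}R$ is covered by the relatively closed sets
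$$
P_n:=\{q\in P\mid f(q')\ge f(q)-\eta\,d(q',q)\text{ whenever }d(q',q)<1/n\}.
$$
Since $R$ is dense in $P$, there are $n$, a point $q_0\in R$, and a closed ball $K\subset O$ about $q_0$ of radius $r<1/n$ with $P\cap K\subset P_n$. Choose $\beta$ with $\alpha<\beta<\Delta f(q_0)$. Decrease $r$ so that
$$
\theta(q):=f(q)-f(q_0)-\beta(s(q)-s(q_0))>0\qquad\text{if }q\in K,\ q\succ q_0.
$$
No such $q$ belongs to $P_n$, for otherwise $f(q)-f(q_0)\le\eta\,d(q,q_0)\le\alpha(s(q)-s(q_0))$. Hence
$$
\Delta f(q)\le\alpha\qquad\text{if }q\in K,\ q\succ q_0.\tag{4.3}
$$

Put $\lambda:=(\beta-\alpha)/(2\kappa)$. By (a) and continuity, there is $q_1\succ q_0$ with $d(q_1,q_0)+\theta(q_1)/\lambda<r$ and $q_1\in K$. The set $K_1:=\{q\in K\mid q=q_1\text{ or }q\succ q_1\}$ is closed, and $\theta>0$ on it. Ekeland's principle gives $q_2\in K_1$ that minimizes $\theta+\lambda d(\cdot,q_2)$ on $K_1$ and satisfies $d(q_2,q_0)<r$. Every $q\succ q_2$ near $q_2$ lies in $K_1$, so
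$$
f(q)-f(q_2)\ge(\beta-\lambda\kappa)(s(q)-s(q_2)).
$$
Thus $\Delta f(q_2)\ge(\alpha+\beta)/2>\alpha$. Since $q_2\succ q_0$, this contradicts (4.3). ∎

**PROPOSITION 4.4** *Let $\psi$ be lower regular and continuous relative to its domain around $\bar z$, and let $A$ have Asplund defect. If $\partial\psi$ is transversal to $A$ at $(\bar z,\bar v)$, then $S(\bar x,A^*\bar v)=\{\bar v\}$.*

*Proof.* Suppose that $\bar v+z^*\in\partial\psi(\bar z)$ with $z^*\ne0$ and $A^*z^*=0$. By (2.3) there is a unit vector $t_0\in T$ with $\gamma:=\langle z^*,Bt_0\rangle>0$.

For $q=(x,v,s)\in X\times Z^*\times\mathbb R$, put $z(q):=\bar z+Ax+sBt_0$, and let $\bar q:=(0,\bar v,0)$. For small $\rho>0$ the set
$$
Q:=\{q\mid v\in\partial\psi(z(q)),\ \|q-\bar q\|\le\rho\}
$$
is closed, and $f(q):=\psi(z(q))-\langle\bar v,z(q)\rangle$ is continuous on it. Let $O:=\{q\in Q\mid\|q-\bar q\|<\rho\}$, and let $s(q)$ be the last coordinate of $q$.

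Theorem 3.3(i), applied to $\partial\psi$ and $x\mapsto\bar z+Ax$, gives property (a) of Lemma 4.3 with $\kappa=\ell+1$. This constant does not depend on $\rho$. Put $C:=\max\{\|A\|,\|B\|\}$. Since $v\in\widehat\partial\psi(z(q))$ and $\|v-\bar v\|\le\rho$ on $Q$, property (b) holds with $\eta=2C\rho$. Consequently $\Delta f(\bar q)\le2C\kappa\rho$.

On the other hand, $\bar v+z^*\in\widehat\partial\psi(\bar z)$. For $q\to\bar q$ with $q\succ\bar q$, we therefore have
$$
f(q)-f(\bar q)\ge\langle z^*,z(q)-\bar z\rangle-o(\|z(q)-\bar z\|)=\gamma s-o(s).
$$
Thus $\gamma\le2C\kappa\rho$, which is false for small $\rho$. ∎

We can now prove the main result.

**THEOREM 4.5** *Let $X$ and $Z$ be Banach spaces, let $h$ be admissible at $\bar x$, and let $\psi$ be l.s.c. around $\bar z$. Let $\bar v\in\partial\psi(\bar z)$ and $\bar y:=A^*\bar v$. Assume one of the following:*

(a) *$\psi$ is convex and $A$ has Asplund defect;*

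(b) *$\psi$ is lower regular and continuous relative to its domain around $\bar z$, $A$ has finite corank, and $\partial^\infty\psi(\bar z)\cap\ker A^*=\{0\}$.*

*Consider all mappings $\tilde h:\tilde X\to Z$ on Banach spaces that are admissible at a point $\tilde x$ with $\tilde h(\tilde x)=\bar z$ and whose derivative $\tilde A:=\nabla\tilde h(\tilde x)$ has the same range as $A$. The following are equivalent.*

(i) *$\partial\psi$ is transversal to $A$ at $(\bar z,\bar v)$.*

(ii) *For every such $\tilde h$, the chain rule (1.1) holds for $\psi\circ\tilde h$ at $(\tilde x,\tilde A^*\bar v)$, both with $\partial^2=\partial^2_N$ and with $\partial^2=\partial^2_M$.*

(iii) *For every such $\tilde h$, one has $\partial^2_M(\psi\circ\tilde h)(\tilde x,\tilde A^*\bar v)(0)\subset\tilde A^*Z^*$.*

*Under these conditions $S(\bar x,\bar y)=\{\bar v\}$. Moreover, $v_k\to\bar v$ whenever $v_k\in S(x_k,y_k)$ and $(x_k,y_k)\to(\bar x,\bar y)$.*

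*Proof.* Lower regularity gives $\tilde A^*\bar v\in\partial(\psi\circ\tilde h)(\tilde x)$, so the statements make sense.

(i)⇒(ii). Conditions (a), (b), and (i) depend on $A$ only through its range. It is therefore enough to treat $h$ itself. We verify (Q1) and the last assertion of the theorem. Then (Q2) and (S) hold with $V=\{\bar v\}$, and Theorem 4.1 gives (1.1).

In case (a), both facts follow from Proposition 4.2.

In case (b), Proposition 2.4(i) shows that $E_\psi$ is transversal to $A$ at $(\bar z,\psi(\bar z))$, with some constant $\kappa$. For $x\in\operatorname{dom}\varphi$ near $\bar x$, the point $(h(x),\varphi(x))$ is near $(\bar z,\psi(\bar z))$. The stability of (2.4) gives (Q1). Together with lower regularity, it also gives
$$
\|v\|\le2\kappa(\|y\|+1),\qquad v\in S(x,y).
$$
Now let $v_k\in S(x_k,y_k)$ with $(x_k,y_k)\to(\bar x,\bar y)$. The sequence $v_k$ is bounded, and so $A^*v_k\to\bar y$. By Lemma 2.2(ii), each subsequence has a norm convergent subsequence. Its limit lies in $S(\bar x,\bar y)$ because $\operatorname{gph}\partial\psi$ is closed over a neighborhood of $\bar z$. This set equals $\{\bar v\}$ by Proposition 4.4, and hence $v_k\to\bar v$.

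(ii)⇒(iii). Take $u=0$.

(iii)⇒(i). Suppose that (i) fails. Then there are $(z_k,v_k)\to(\bar z,\bar v)$ and unit vectors $z_k^*\in\widehat D^*_{\varepsilon_k}\partial\psi(z_k,v_k)(w_k^*)$ such that
$$
\lambda_k:=\big(\varepsilon_k+\|A^*z_k^*\|+\|w_k^*\|+\|z_k-\bar z\|+1/k\big)^{1/4}\to0.
$$
On $\tilde X:=X\times Z\times Z\times\mathbb R\times\mathbb R$ define the quadratic mapping
$$
\tilde h(x,a,b,r,s):=\bar z+Ax+ra+sb,
$$
and take $\tilde x:=0$. Then $\tilde A$ has range $AX$, and
$$
\nabla\tilde h(x,a,b,r,s)^*v=(A^*v,\ rv,\ sv,\ \langle v,a\rangle,\ \langle v,b\rangle).
$$

Write the points of $\Gamma:=\operatorname{gph}\partial(\psi\circ\tilde h)$ as $q=(x,a,b,r,s;\,y_1,\dots,y_5)$. Where $r\ne0$, the derivative of $\tilde h$ is surjective. So Corollary 3.4 applies at all points of $\operatorname{dom}(\psi\circ\tilde h)$ near the origin with $r\neq0$. It shows that the smooth mapping
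$$
\Pi(q):=\big(\tilde h(x,a,b,r,s),\ y_2/r\big)
$$
sends the corresponding part of $\Gamma$ into $\operatorname{gph}\partial\psi$.

Put $r_k:=\lambda_k^2$ and $a_k:=(z_k-\bar z)/r_k$. Choose $b_k$ with $\langle z_k^*,b_k\rangle=\lambda_k$ and $\|b_k\|\le2\lambda_k$. Let $q_k\in\Gamma$ be the point over $(0,a_k,b_k,r_k,0)$ with multiplier $v_k$. Then
$$
q_k\to(0,\tilde A^*\bar v),\qquad\Pi(q_k)=(z_k,v_k),\qquad\|\nabla\Pi(q_k)\|\le C/r_k
$$
for some constant $C$. Hence $\nabla\Pi(q_k)^*(z_k^*,-w_k^*)$ is a $(C\varepsilon_k/r_k)$-normal to $\Gamma$ at $q_k$. This normal equals
$$
\Big(A^*z_k^*,\ r_kz_k^*,\ 0,\ \langle z_k^*,a_k\rangle+\frac{\langle w_k^*,v_k\rangle}{r_k},\ \lambda_k;\ \ 0,\ -\frac{w_k^*}{r_k},\ 0,\ 0,\ 0\Big).
$$
The tolerance $C\varepsilon_k/r_k$ and all entries except the fifth are $O(\lambda_k^2)$ in norm. Dividing by $\lambda_k$ and passing to the limit, we get
$$
(0,0,0,0,1)\in\partial^2_M(\psi\circ\tilde h)(0,\tilde A^*\bar v)(0).
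$$
Every element of $\tilde A^*Z^*$ has last coordinate zero, so (iii) fails. ∎

**COROLLARY 4.6** *Let $X$ and $Z$ be arbitrary Banach spaces, let $h$ be admissible at $\bar x$, and let $A$ have finite corank. Suppose that $\psi$ is either l.s.c. and convex, or Lipschitz and lower regular around $\bar z$. If (1.2) holds for some $\bar v\in\partial\psi(\bar z)$, then $\bar v$ is the only multiplier for $\bar y=A^*\bar v$, and (1.1) holds for both second-order subdifferentials. If $\dim Z<\infty$, then (1.2) is equivalent to assertion* (ii) *of Theorem 4.5.*

*Proof.* Combine Theorem 4.5 with Proposition 2.4(i), recalling that $\partial^\infty\psi(\bar z)=\{0\}$ for locally Lipschitz $\psi$. ∎

We finish with three examples. The first shows that transversality is strictly weaker than (1.2) for operators of finite corank, even in Hilbert spaces.

**EXAMPLE 4.7** Let $X=\ell_2$ with orthonormal basis $e_0,e_1,\dots$, let $Z=X\times\mathbb R$, and let $h(x)=(x,0)$. Choose a smooth function $\beta$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put $\theta(x):=\beta(\|x\|^2)\|x\|$, $p_k:=2^{-k}e_0$, $r_k:=2^{-k-2}$, and
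$$
\psi(x,t):=\sum_{k\ge1}r_k^2\,\theta\Big(\frac{x+te_k-p_k}{r_k}\Big).
$$
The $k$th term has Lipschitz constant $O(r_k)$ and is supported in the slab $|\langle e_0,x\rangle-2^{-k}|\le r_k$. These slabs are disjoint. Thus $\psi$ is Lipschitz, and it is strictly differentiable with zero derivative where $\langle e_0,x\rangle=0$. Near any other point it is either $C^1$ or convex. Hence it is lower regular everywhere.

The mapping $\partial\psi$ is constant along the direction $(-e_k,1)$ in the $k$th slab, and along $(0,1)$ outside the slabs. Therefore $|t^*|\le\|x^*\|+2\varepsilon$ whenever $(x^*,t^*)\in\widehat D^*_\varepsilon\partial\psi(z,v)(w^*)$. So $\partial\psi$ is transversal to $A$ at $(0,0)$, and Theorem 4.5(b) applies.

Near $(p_k,0)$, however, $\psi(x,t)=r_k\|x+te_k-p_k\|$, and subgradients close to zero occur only where $x+te_k=p_k$. Hence $(e_k,1)\in\widehat D_0^*\partial\psi((p_k,0),0)(0)$. The weak limit $(0,1)$ violates (1.2).

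The second example shows that (1.2) cannot replace transversality in case (a) when the corank is infinite.

**EXAMPLE 4.8** Let $X=\mathbb R$, $Z=\ell_2$, $\bar x=0$, and
$$
h(x):=x^2(1/j)_{j\ge1},\qquad\psi(z):=\sum_{j\ge1}2^{-j}\max\{0,z_j-j^{-2}\}.
$$
Then $A=0$, the function $\psi$ is convex and Lipschitz, and $\partial\psi(0)=\{0\}$. For each $j$, the mapping $\partial\psi$ does not depend on $z_j$ in some neighborhood of the origin. Hence $\partial^2_N\psi(0,0)(0)=\{0\}$, and (1.2) holds.

The convex function $\varphi$ has kinks at the points $j^{-1/2}$. So $\operatorname{gph}\partial\varphi$ contains vertical segments tending to $(0,0)$, and $\partial^2\varphi(0,0)(0)=\mathbb R$. The right-hand side of (1.1) at $u=0$ is $\{0\}$.

The last example shows that lower regularity cannot be omitted from Theorems 4.1 and 4.5, even at a single point.

**EXAMPLE 4.9** Let $h:\mathbb R\to\mathbb R^2$ be given by $h(x)=(x,0)$, and let
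$$
\psi(x,t):=\min_{|y|\le1}\{xy+t^2y^2/2\}.
$$
This function is locally Lipschitz. It is $C^1$ off the origin, where the minimizer is unique. Put $\Lambda:=\{(a,y)\mid-a\in N(y;[-1,1])\}$, where $N$ is the limiting normal cone. Taking limits of gradients gives
$$
\operatorname{gph}\partial\psi=\{(x,t,y,ty^2)\mid(x+t^2y,y)\in\Lambda\}.
$$
Let $\bar x=0$, $\bar y=1$, and $\bar v=(1,0)$. The change of variables $(x,t,y,w)\mapsto(x+t^2y,t,y,w-ty^2)$ yields
$$
\partial^2\psi(0,\bar v)(u,0)=\{(p,0)\mid(p,-u)\in N((0,1);\Lambda)\}.
$$
Here $N((0,1);\Lambda)$ is the union of $\mathbb R^2_+$ and the two coordinate axes. Thus (1.2) holds. Moreover, $S(x,y)\subset\{(y,0)\}$, so (Q1), (Q2), and (S) all hold with $V=\{\bar v\}$.

The right-hand side of (1.1) at $u=1$ is $\{0\}$. But $\varphi(x)=-|x|$, and $\partial^2\varphi(0,1)(1)=[0,\infty)$.

**REMARK 4.10** The proof of (iii)⇒(i) in Theorem 4.5 does not use the Asplund defect of $A$. We do not know whether this assumption can be removed from the implication (i)⇒(ii) in case (a).
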